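# A SHORT PROOF OF THE TWO-RATE LIMIT THEOREM FOR SMALL VARIANCE SELF-STABILIZING STOCHASTIC DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ independent paths of a self-stabilizing diffusion with drift $V(\alpha,x)$, interaction $\Phi(\beta,x)$ and noise level $\varepsilon$. Genon-Catalot and Larédo showed that, when $n\to\infty$ and $n\varepsilon^2\to0$, an approximate likelihood yields consistent and asymptotically Gaussian estimators, with rate $\sqrt n/\varepsilon$ for $\alpha$ and $\sqrt n$ for $\beta$. We give a short proof of this theorem and of the Gaussian expansion on which it rests. A factorization of the drift puts the contrast, on the whole parameter set, in an exact linear-quadratic form that contains both rates. Joint consistency then follows from one inequality, and the limit law from completing a square. We also show that two conditions left implicit in the original statement cannot be omitted.

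**Keywords and phrases:** McKean–Vlasov equation, Small noise, Approximate likelihood, Mixed rates, Asymptotic normality.

**AMS Classification.** 60J60, 62F12, 62M05

## 1. Introduction

This paper deals with a particle that moves in a force field, is shaken by a weak Brownian noise, and is pulled towards its own distribution. Its position solves

$$dX_t=V(\alpha,X_t)\,dt-b(\theta,t,\varepsilon,X_t)\,dt+\varepsilon\,dW_t,\qquad X_0=x_0,\tag{1}$$

$$b(\theta,t,\varepsilon,x)=\int_{\mathbb R}\Phi(\beta,x-y)\,u_t^{\theta,\varepsilon}(dy).\tag{2}$$

Here $W$ is a Wiener process, $u_t^{\theta,\varepsilon}$ is the law of $X_t$, $0<\varepsilon\le1$, and $\theta=(\alpha,\beta)\in\Theta=\Theta_\alpha\times\Theta_\beta$ is unknown. Time runs over a fixed interval $[0,T]$.

Such equations go back to McKean (1966), and their small noise behaviour was studied by Herrmann *et al.* (2008). Genon-Catalot and Larédo (2021a), hereafter GCL, estimate $\theta$ from $n$ independent paths. Their main result, Theorem 5.1, gives consistency and asymptotic normality at the two rates $\sqrt n/\varepsilon$ and $\sqrt n$. It relies on their Theorem 3.1, a Gaussian expansion of $X_t$. Other observation schemes are treated by Ren and Wu (2019), Genon-Catalot and Larédo (2021b), and Della Maestra and Hoffmann (2023).

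The proof in GCL is the only one we know. It passes through about a dozen intermediate statements, including separate limits for the derivatives of the contrast and for two normalizations of the contrast itself. Consistency is then obtained in three steps, following Sørensen and Uchida (2003) and Gloter and Sørensen (2009): consistency of $\hat\alpha$, its rate, and consistency of $\hat\beta$. The general theory of mixed rates in Radchenko (2008) also takes the components in turn.

Our aim is to prove both theorems of GCL directly. Since $\Phi(\beta,0)=0$, the difference between the approximate drifts at $\theta$ and at the true value $\theta_0$ has the form
$$(\alpha-\alpha_0)A+(\beta-\beta_0)(X_t-x_t)B,$$
where $A$ and $B$ are smooth and $x_t$ is the noiseless path. The factor $X_t-x_t$ is of order $\varepsilon$, which is the ratio of the two rates. One normalization therefore serves for both parameters on all of $\Theta$. This removes the three-step scheme and the study of the score and the Hessian. Beyond textbook facts, we quote only the well-posedness of (1).

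The individual tools are known. The factorization is Hadamard's lemma, and gradients averaged along segments also appear in Della Maestra and Hoffmann (2023, Definition 14 of the arXiv version). The symmetrization in the moment bound is that of Herrmann *et al.* (2008) and GCL. For Lipschitz coefficients, a Gaussian approximation by Gronwall's lemma is in Suo and Yuan (2019). Sobolev inequalities are a usual way to obtain uniformity in the parameter (see *e.g.* Masuda, 2013). The final completion of the square follows van der Vaart (1998, proof of Theorem 5.23).

Section 2 contains the assumptions on the model and Section 3 the Gaussian expansion. The factorization is given in Section 4 and the limit theorem in Section 5. Section 6 concludes, and the proofs are in the Appendix.

## 2. Recap on self-stabilizing diffusions

### 2.1. First assumptions

We keep the labels of GCL. For each value of the parameter:

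- [H0] $V(\alpha,\cdot)$ and $\Phi(\beta,\cdot)$ are locally Lipschitz.
- [H1] $\Phi(\beta,\cdot)$ is odd and increasing, and $|\Phi(\beta,x)-\Phi(\beta,y)|\le|x-y|(K+|x|^r+|y|^r)$ for some $K>0$ and $r\in\mathbb N$.
- [H2] $V(\alpha,\cdot)$ is $C^1$, and $\partial_xV(\alpha,x)$ is bounded above by a negative constant for large $|x|$.
- [H3-k] $V(\alpha,\cdot)$ and $\Phi(\beta,\cdot)$ are $C^k$, with derivatives of polynomial growth.
- [H4] $x_0$ is deterministic.

The constants may depend on the parameter. Under [H0]-[H2] and [H4], equation (1) has a unique strong solution, and $\sup_{t\le T}\mathbb E|X_t|^p<\infty$ for every $p$ and each fixed $\varepsilon$ (Herrmann *et al.*, 2008, Theorem 2.13).

By [H2], $\partial_xV(\alpha,\cdot)\le L$ for some $L=L(\alpha)>0$. Hence the solution of

$$\dot x_t(\alpha)=V(\alpha,x_t(\alpha)),\qquad x_0(\alpha)=x_0,\tag{3}$$

exists on $[0,T]$. We write $\kappa(\beta)=\partial_x\Phi(\beta,0)$ and define the centred Gaussian process $g$ by

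$$dg_t=\big[\partial_xV(\alpha,x_t(\alpha))-\kappa(\beta)\big]g_t\,dt+dW_t,\qquad g_0=0.\tag{4}$$

### 2.2. An explicit example

Take $V(\alpha,x)=-\alpha x$ and $\Phi(\beta,x)=\beta x$, with $\alpha,\beta>0$. Taking expectations in (1) gives $\mathbb EX_t=x_t(\alpha)=x_0e^{-\alpha t}$. Therefore

$$b(\theta,t,\varepsilon,x)=\Phi(\beta,x-x_t(\alpha)),\qquad X_t=x_t(\alpha)+\varepsilon g_t.\tag{5}$$

## 3. Gaussian expansion on a fixed time interval

In general, both identities in (5) hold along the path up to errors of order $\varepsilon^2$. Set
$$Y_t=\varepsilon^{-1}(X_t-x_t(\alpha)),\qquad D_t=b(\theta,t,\varepsilon,X_t)-\Phi(\beta,X_t-x_t(\alpha)).$$
We write $U_t=\mathcal O(\varepsilon^k)$ if, for every $p\ge1$, $\|U_t\|_{L^p}\le C_p\varepsilon^k$ for all $t\le T$ and $\varepsilon\le1$. By Hölder's inequality, these orders multiply.

**Theorem 3.1.** *Assume [H0]-[H2], [H3-2] and [H4]. Then*

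$$Y_t=g_t+\mathcal O(\varepsilon),\qquad D_t=\mathcal O(\varepsilon^2),\qquad \sup_{\varepsilon\le1}\mathbb E\sup_{t\le T}Y_t^2<\infty.$$

*In particular, $X_t=x_t(\alpha)+\varepsilon g_t+\varepsilon^2R^\varepsilon(t)$, where each moment of $R^\varepsilon(t)$ is bounded uniformly in $t$ and $\varepsilon$.*

This contains Theorem 3.1 of GCL, which is stated under [H3-3].

## 4. Parametric inference

### 4.1. Approximate likelihood

From now on, probabilities and the processes $Y$, $D$, $g$ refer to the true value $\theta_0=(\alpha_0,\beta_0)$, and $x_t=x_t(\alpha_0)$. We use the following assumptions of GCL.

- [S0] $\Theta_\alpha$ and $\Theta_\beta$ are compact intervals, and $\theta_0$ is interior to $\Theta$.
- [S1] $V$ and $\Phi$ are $C^\infty$ on $U_\alpha\times\mathbb R$ and $U_\beta\times\mathbb R$, for open sets $U_\alpha\supset\Theta_\alpha$ and $U_\beta\supset\Theta_\beta$. Their derivatives grow polynomially in $x$.
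- [S2] If $x_t(\alpha)=x_t(\alpha_0)$ for all $t\le T$, then $\alpha=\alpha_0$.
- [S4] If $\kappa(\beta)=\kappa(\beta_0)$, then $\beta=\beta_0$.

Assumption [S1] implies [H3-2] and makes $(t,\alpha)\mapsto x_t(\alpha)$ smooth. With $\sigma^2=\int_0^T\mathbb Eg_t^2\,dt>0$, the information matrix of GCL is

$$\mathcal J=\begin{pmatrix}\int_0^T\big[\partial_\alpha V(\alpha_0,x_t)+\kappa(\beta_0)\,\partial_\alpha x_t(\alpha_0)\big]^2dt&0\\0&\kappa'(\beta_0)^2\sigma^2\end{pmatrix}.$$

We give a name to a condition that GCL use implicitly (see Section 5.2):

- [S5] $\mathcal J_{11}>0$.

The contrast associated with one path is

$$\Lambda(\theta;X)=\frac1{\varepsilon^2}\int_0^TH(\theta,t,X_t)\,dX_t-\frac1{2\varepsilon^2}\int_0^TH^2(\theta,t,X_t)\,dt,$$

where $H(\theta,t,x)=V(\alpha,x)-\Phi(\beta,x-x_t(\alpha))$. Equation (1) reads $dX_t=(H(\theta_0,t,X_t)-D_t)\,dt+\varepsilon\,dW_t$. Hence, with $h_t=\varepsilon^{-1}[H(\theta,t,X_t)-H(\theta_0,t,X_t)]$,

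$$\Lambda(\theta;X)-\Lambda(\theta_0;X)=\int_0^Th_t\,(dW_t-\varepsilon^{-1}D_t\,dt)-\frac12\int_0^Th_t^2\,dt.\tag{6}$$

**Remark 4.1.** For a smooth function $q(\theta,t,x)$, let $Q=\int_{x_0}^xq(\theta,t,y)\,dy$. Itô's formula gives
$$\int_0^Tq(\theta,t,X_t)\,dX_t=Q(\theta,T,X_T)-\int_0^T\Big(\partial_tQ+\frac{\varepsilon^2}2\partial_xq\Big)(\theta,t,X_t)\,dt.$$
So these integrals have versions that are smooth in $\theta$ and can be differentiated under the integral sign. By (1), the same holds with $dW_t$ in place of $dX_t$. We always use these versions.

### 4.2. Factorization of the drift

Define the smooth functions
$$A(\theta,t,z)=\int_0^1\partial_\alpha H\big((\alpha_0+s(\alpha-\alpha_0),\beta),t,x_t+z\big)\,ds,$$
$$B(\beta,z)=-\int_0^1\!\!\int_0^1\partial_\beta\partial_x\Phi\big(\beta_0+s(\beta-\beta_0),s'z\big)\,ds\,ds',$$
and put $\gamma(\theta)=\int_0^TA(\theta,t,0)^2dt$. Note that $(\beta-\beta_0)B(\beta,0)=\kappa(\beta_0)-\kappa(\beta)$ and $\gamma(\theta_0)=\mathcal J_{11}$.

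**Lemma 4.1.** *Assume [H0]-[H2], [H4] and [S0]-[S2]. For all $\theta\in\Theta$, $t\le T$ and $z\in\mathbb R$,*

$$H(\theta,t,x_t+z)-H(\theta_0,t,x_t+z)=(\alpha-\alpha_0)A(\theta,t,z)+(\beta-\beta_0)\,z\,B(\beta,z).\tag{7}$$

*Moreover, $\gamma(\theta)>0$ whenever $\alpha\ne\alpha_0$. Under [S5], $\min_\Theta\gamma>0$.*

## 5. Observation of $n$ independent paths

Let $X^1,\dots,X^n$ solve (1) with independent Wiener processes $W^1,\dots,W^n$. A superscript $i$ marks the quantities attached to the $i$-th path. The contrast is $\Lambda_n(\theta)=\sum_{i=1}^n\Lambda(\theta;X^i)$, and $\hat\theta=(\hat\alpha,\hat\beta)$ is any measurable maximizer of $\Lambda_n$ on $\Theta$.

### 5.1. Convergence rates and an exact form of the contrast

Introduce the normalized parameter
$$u(\theta)=\Big(\frac{\sqrt n}{\varepsilon}(\alpha-\alpha_0),\ \sqrt n(\beta-\beta_0)\Big)^{\!\top}.$$
Fix a smooth compactly supported function $\chi$ equal to $1$ on $[-1,1]$, and set
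$$F_t(\theta)=\chi(\varepsilon Y_t)\begin{pmatrix}A(\theta,t,\varepsilon Y_t)\\Y_t\,B(\beta,\varepsilon Y_t)\end{pmatrix},\qquad f_t(\theta)=\begin{pmatrix}A(\theta,t,0)\\g_t\,B(\beta,0)\end{pmatrix}.$$
The coefficients of the contrast will be
$$S_n(\theta)=\frac1{\sqrt n}\sum_{i=1}^n\int_0^TF^i_t(\theta)\,(dW^i_t-\varepsilon^{-1}D^i_t\,dt),\qquad\Gamma_n(\theta)=\frac1n\sum_{i=1}^n\int_0^TF^i_t(\theta)F^i_t(\theta)^\top dt.$$
We compare them with two quantities that do not depend on $\varepsilon$:
$$M_n(\theta)=\frac1{\sqrt n}\sum_{i=1}^n\int_0^Tf^i_t(\theta)\,dW^i_t,\qquad\Gamma(\theta)=\mathbb E\int_0^Tf_t(\theta)f_t(\theta)^\top dt.$$
Since $g$ is centred, $\Gamma(\theta)=\operatorname{diag}\big(\gamma(\theta),\,\sigma^2B(\beta,0)^2\big)$. In particular $\Gamma(\theta_0)=\mathcal J$.

**Proposition 5.1.** *Assume [H0]-[H2], [H4] and [S0]-[S2]. Let $n\to\infty$ and $n\varepsilon^2\to0$. With probability tending to one,*

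$$\Lambda_n(\theta)-\Lambda_n(\theta_0)=u(\theta)^\top S_n(\theta)-\tfrac12\,u(\theta)^\top\Gamma_n(\theta)\,u(\theta)\quad\text{for all }\theta\in\Theta.\tag{8}$$

*Moreover,*

$$\sup_\Theta|S_n-M_n|+\sup_\Theta|\Gamma_n-\Gamma|=o_P(1),\qquad\sup_\Theta\big(|M_n|+|\nabla M_n|\big)=O_P(1).\tag{9}$$

### 5.2. Asymptotic behaviour of the estimators

**Theorem 5.1.** *Assume [H0]-[H2], [H4] and [S0]-[S2]. Let $n\to\infty$ and $n\varepsilon^2\to0$.*

*(i) $\hat\alpha\to\alpha_0$ in probability. Under [S4] and [S5], also $\hat\beta\to\beta_0$ in probability.*

*(ii) Under [S4], [S5] and $\partial_\beta\partial_x\Phi(\beta_0,0)\ne0$,*
$$\begin{pmatrix}\frac{\sqrt n}{\varepsilon}(\hat\alpha-\alpha_0)\\ \sqrt n(\hat\beta-\beta_0)\end{pmatrix}=\mathcal J^{-1}M_n(\theta_0)+o_P(1)\ \to_{\mathcal L}\ \mathcal N_2(0,\mathcal J^{-1}).$$

This is Theorem 5.1 of GCL, with two of its conditions made explicit. They introduce [S4] just before the theorem but do not repeat it in the statement. Condition [S5] is needed for their $\mathcal J^{-1}$ to exist, and their consistency proof uses it when dividing by the second derivative in $\alpha$. The next result shows that the statement would be false without either condition. It plays no part in the proof of Theorem 5.1.

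**Proposition 5.2.** *If either [S4] or [S5] is removed from Theorem 5.1 (i), then $\hat\beta$ need not be consistent.*

*Example (continued).* In the linear model of Section 2.2, $B\equiv-1$ and $A(\theta_0,t,0)=-x_0(1+\beta_0t)e^{-\alpha_0t}$. Conditions [S2], [S4] and [S5] hold when $x_0\ne0$. With $c=\alpha_0+\beta_0$,
$$\mathcal J=\operatorname{diag}\Big(x_0^2\int_0^T(1+\beta_0t)^2e^{-2\alpha_0t}dt,\ \frac{2cT-1+e^{-2cT}}{4c^2}\Big).$$

## 6. Concluding remarks

The two rates come from the factor $z$ in (7). Because (8) holds on all of $\Theta$, no preliminary rate for $\hat\alpha$ is required.

The condition $n\varepsilon^2\to0$ is used twice. It keeps all $n$ paths within a fixed distance of $x_t$, and it allows the errors of the individual paths to be summed by the triangle inequality. As a by-product, the growth conditions in [S1] are needed only at $\theta_0$.

We have not revisited the single-path estimators or the Le Cam equivalence in GCL, on which Theorem 5.1 does not depend.

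## 7. Appendix

### 7.1. Proofs of Section 3

*Proof of Theorem 3.1.* We drop the parameter from the notation. Let $Y'$ be an independent copy of $Y$. Then $Y_t=W_t+\int_0^t\mu_s\,ds$, where
$$\mu_t=\varepsilon^{-1}\big[V(x_t+\varepsilon Y_t)-V(x_t)-b_t\big],\qquad b_t=\mathbb E\big[\Phi(\varepsilon(Y_t-Y'_t))\,\big|\,Y_t\big].$$
Let $p\ge1$ be an integer. As $\Phi$ is odd and increasing,
$$\mathbb E\big[Y_t^{2p-1}b_t\big]=\tfrac12\,\mathbb E\big[(Y_t^{2p-1}-(Y'_t)^{2p-1})\,\Phi(\varepsilon(Y_t-Y_t'))\big]\ge0.$$
Itô's formula, together with $V'\le L$ and $y^{2p-2}\le1+y^{2p}$, gives
$$\mathbb EY_t^{2p}\le\int_0^t\Big[2pL\,\mathbb EY_s^{2p}+p(2p-1)\big(1+\mathbb EY_s^{2p}\big)\Big]ds.$$
By Gronwall's lemma, $Y_t=\mathcal O(1)$.

Since $V''$ and $\Phi''$ have polynomial growth, Taylor's formula now yields $b_t=\varepsilon\kappa(Y_t-\mathbb EY_t)+\mathcal O(\varepsilon^2)$ and

$$\mu_t=V'(x_t)Y_t-\kappa(Y_t-\mathbb EY_t)+\mathcal O(\varepsilon),\qquad D_t=-\varepsilon\kappa\,\mathbb EY_t+\mathcal O(\varepsilon^2).\tag{10}$$

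In particular $\mu_t=\mathcal O(1)$, which bounds $\mathbb E\sup_tY_t^2$.

Taking expectations in (10), we get $\mathbb EY_t=\int_0^tV'(x_s)\,\mathbb EY_s\,ds+\mathcal O(\varepsilon)$, so $\mathbb EY_t=\mathcal O(\varepsilon)$. Inserting this in (10) gives $D_t=\mathcal O(\varepsilon^2)$ and, by (4),
$$Y_t-g_t=\int_0^t(V'(x_s)-\kappa)(Y_s-g_s)\,ds+\mathcal O(\varepsilon).$$
Gronwall's lemma applied to the $L^p$ norms gives $Y_t-g_t=\mathcal O(\varepsilon)$. □

### 7.2. Proofs of Section 4

*Proof of Lemma 4.1.* Move from $(\alpha_0,\beta_0)$ to $(\alpha_0,\beta)$, and then to $(\alpha,\beta)$. The first increment of $H$ is $\Phi(\beta_0,z)-\Phi(\beta,z)$, which equals $(\beta-\beta_0)zB(\beta,z)$ because $\Phi(\cdot,0)=0$. The second is $(\alpha-\alpha_0)A(\theta,t,z)$. This proves (7).

Suppose that $\gamma(\theta)=0$. By (7) at $z=0$, we have $\dot x_t=H(\theta_0,t,x_t)=H(\theta,t,x_t)$. But $x_t(\alpha)$ also solves $\dot y_t=H(\theta,t,y_t)$ with $y_0=x_0$. By uniqueness the two paths coincide, and [S2] gives $\alpha=\alpha_0$.

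Now take $\alpha=\alpha_0$ and let $\zeta_t=\partial_\alpha x_t(\alpha_0)$. Differentiating (3) in $\alpha$ shows that
$$A((\alpha_0,\beta),t,0)=\partial_\alpha V(\alpha_0,x_t)+\kappa(\beta)\zeta_t=\dot\zeta_t+\big[\kappa(\beta)-\partial_xV(\alpha_0,x_t)\big]\zeta_t.$$
Since $\zeta_0=0$, this vanishes identically only if $\zeta\equiv0$. In that case it also vanishes for $\beta=\beta_0$, which [S5] excludes. So under [S5] the continuous function $\gamma$ is positive on the compact set $\Theta$. □

### 7.3. Proofs of Section 5

*Proof of Proposition 5.1.* By Theorem 3.1,
$$\mathbb P\Big(\max_{i\le n}\sup_{t\le T}|\varepsilon Y^i_t|>1\Big)\le Cn\varepsilon^2\to0.$$
Outside this event, (7) says that $h^i_t=n^{-1/2}u(\theta)^\top F^i_t(\theta)$. Summing (6) over $i$ gives (8). It holds for each $\theta$ by the local property of stochastic integrals, and then for all $\theta$ by continuity.

Let $\partial$ be any partial derivative in $\theta$, possibly of order zero. The functions $\chi\,\partial A$ and $\chi\,\partial B$ are bounded and Lipschitz in $z$, uniformly in $(\theta,t)$. Theorem 3.1 therefore gives, uniformly in $\theta$,
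$$\partial f_t=\mathcal O(1),\qquad\partial F_t-\partial f_t=\mathcal O(\varepsilon),\qquad\varepsilon^{-1}D_t=\mathcal O(\varepsilon).$$
It follows that, uniformly in $\theta$,

$$\mathbb E|\partial M_n|\le C,\qquad\mathbb E|\partial(S_n-M_n)|\le C\sqrt n\,\varepsilon,\qquad\mathbb E|\partial(\Gamma_n-\Gamma)|\le C(\varepsilon+n^{-1/2}).\tag{11}$$

Indeed, the first bound is the Itô isometry. For the second, $\sqrt n\,\partial(S_n-M_n)$ is the sum of the $n$ terms
$$\int_0^T(\partial F^i_t-\partial f^i_t)\,dW^i_t-\int_0^T\partial F^i_t\;\varepsilon^{-1}D^i_t\,dt,$$
each of $L^1$ norm at most $C\varepsilon$. For the third, replacing $F^i$ by $f^i$ in $\partial\Gamma_n$ costs $C\varepsilon$ in $L^1$. What remains is an average of $n$ i.i.d. matrices with mean $\partial\Gamma$ and bounded second moments.

On an interval $I$, a $C^1$ function satisfies $\sup_I|\psi|\le|I|^{-1}\int_I|\psi|+\int_I|\psi'|$. Applying this in each variable, we get for every smooth $\psi$ on $\Theta$
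$$\sup_\Theta|\psi|\le C\int_\Theta\big(|\psi|+|\partial_\alpha\psi|+|\partial_\beta\psi|+|\partial_\alpha\partial_\beta\psi|\big)\,d\theta.$$
So (11) remains true with $\sup_\Theta$ inside the expectations, and (9) follows. □

*Proof of Theorem 5.1.* We work on the event where (8) holds, and write $\hat u=u(\hat\theta)$.

(i) Let $v=\hat u/\sqrt n$. Thus $v_1=(\hat\alpha-\alpha_0)/\varepsilon$, and $v_2=\hat\beta-\beta_0$ is bounded. Since $\Lambda_n(\hat\theta)\ge\Lambda_n(\theta_0)$, identity (8) gives
$$v^\top\Gamma_n(\hat\theta)\,v\le2n^{-1/2}|v|\,|S_n(\hat\theta)|.$$
By (9) and the expression of $\Gamma$,

$$\gamma(\hat\theta)\,v_1^2+\sigma^2\big(\kappa(\hat\beta)-\kappa(\beta_0)\big)^2\le o_P(1)\,(1+v_1^2).\tag{12}$$

Multiplying by $\varepsilon^2$, we get $\gamma(\hat\theta)(\hat\alpha-\alpha_0)^2=o_P(1)$. By Lemma 4.1 and compactness, $\hat\alpha\to\alpha_0$ in probability.

Under [S5], $\min_\Theta\gamma>0$. With probability tending to one, the term $o_P(1)v_1^2$ in (12) is then absorbed by the left side. Hence $\kappa(\hat\beta)\to\kappa(\beta_0)$ in probability. By [S4] and compactness, $\hat\beta\to\beta_0$ in probability.

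(ii) Now $\mathcal J$ is positive definite. Put $u^*=\mathcal J^{-1}M_n(\theta_0)$. The summands of $M_n(\theta_0)$ are i.i.d. and centred, have covariance $\mathcal J$, and do not depend on $\varepsilon$. By the central limit theorem, $u^*\to_{\mathcal L}\mathcal N_2(0,\mathcal J^{-1})$.

Define $\theta^*$ by $u(\theta^*)=u^*$. It tends to $\theta_0$ in probability, so by [S0] it lies in $\Theta$ with probability tending to one.

Both $\hat\theta$ and $\theta^*$ are consistent. At either point $\theta$, (9) thus gives $S_n(\theta)=\mathcal Ju^*+o_P(1)$ and $\Gamma_n(\theta)=\mathcal J+o_P(1)$. With $u=u(\theta)$, identity (8) becomes
$$\Lambda_n(\theta)-\Lambda_n(\theta_0)=\tfrac12u^{*\top}\mathcal Ju^*-\tfrac12(u-u^*)^\top\mathcal J(u-u^*)+o_P(1)(1+|u|^2).$$
From $\Lambda_n(\hat\theta)\ge\Lambda_n(\theta^*)$ and $u^*=O_P(1)$ we obtain
$$(\hat u-u^*)^\top\mathcal J(\hat u-u^*)\le o_P(1)\big(1+|\hat u-u^*|^2\big).$$
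Therefore $\hat u-u^*=o_P(1)$. □

### 7.4. Counterexamples

*Proof of Proposition 5.2.* **Without [S4].** Take $V(\alpha,x)=-\alpha x$, $\Phi(\beta,x)=(1+\beta^2)x$, $x_0=1$, $\Theta=[1,3]\times[-2,2]$ and $\theta_0=(2,1)$. All the other assumptions hold. The contrast is even in $\beta$, so one can always choose a maximizer with $\hat\beta\le0$.

**Without [S5].** We build a model in which $\hat\alpha$ fits the noise and thereby displaces $\hat\beta$. Take $T=\pi$, $x_0=1$, $\Theta=[-1,1]\times[1,3]$, $\theta_0=(0,2)$ and $\Phi(\beta,x)=\beta x$. Let
$$\varepsilon=\varepsilon_n=e^{-n^3},\qquad N_n=e^{n^2},\qquad r(\alpha)=\operatorname{sign}(\alpha)\,e^{-1/|\alpha|^3},\quad r(0)=0.$$
The intervals $I_k=\{\alpha:\varepsilon_k\le r(\alpha)\le2\varepsilon_k\}$, $k\ge2$, are disjoint. They have left endpoint $1/k$ and length of order $k^{-4}$.

Let $\psi_k$ be a fixed smooth bump with range $[0,1]$, rescaled to be supported in $I_k$, and put $\lambda=\sum_kN_k\psi_k$. Choose $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(e^{-t})=t$ on $[0,\pi]$, and set
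$$V(\alpha,x)=-x+r(\alpha)\,w(\alpha,x),\qquad w(\alpha,x)=2+\sin(\lambda(\alpha)\varphi(x)).$$

On $I_k\times\mathbb R$, the derivatives of order $m$ of $r\sin(\lambda\varphi)$ are bounded by $C_m\varepsilon_k(k^4N_k)^m$, which decays faster than any power of $1/k$. So $V(\alpha,x)+x$ is smooth with bounded derivatives, and it is flat at $\alpha=0$. Condition [S2] holds because $V(\alpha,1)=-1+2r(\alpha)$ is injective. Thus all the assumptions hold except [S5].

By (5), $X^i_t=e^{-t}+\varepsilon g^i_t$ and $D^i=0$. Also $x_t(\alpha)=e^{-t}+r(\alpha)\delta_t$, where
$$\delta_t=\int_0^te^{s-t}w(\alpha,x_s(\alpha))\,ds,\qquad1-e^{-t}\le\delta_t\le3,\qquad|\dot\delta_t|\le3.$$
With $\rho=r(\alpha)/\varepsilon$ and $w^i_t=w(\alpha,X^i_t)$, the integrand in (6) is
$$h^i_t=\rho\,(w^i_t+\beta\delta_t)-(\beta-2)g^i_t.$$
Put $\bar W=n^{-1}\sum_iW^i$ and
$$\mathcal C_n(\theta)=\frac{\Lambda_n(\theta)-\Lambda_n(\theta_0)}n,\qquad G(\ell)=\frac1n\sum_{i=1}^n\int_0^\pi\sin(\ell\varphi(X^i_t))\,dW^i_t.$$
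Integration by parts gives $\sup_\alpha|\int_0^\pi\delta_t\,d\bar W_t|=o_P(1)$. Moreover, $\rho^2/2-(g_t^i)^2\le(h_t^i)^2\le C\rho^2+2(g_t^i)^2$. Hence, for some $K_n=O_P(1)$ that does not depend on $\theta$,

$$-K_n(1+\rho^2)\le\mathcal C_n(\theta)-\rho\,G(\lambda(\alpha))\le K_n-\rho^2/2.\tag{13}$$

*The contrast is bounded above in probability off $I_n$.* Since $G(0)=0$ and $\mathbb E|G'(\ell)|\le C$, we have $\mathbb E\sup_{0\le\ell\le N}|G(\ell)|\le CN$. There are three cases.

- Outside $\bigcup_kI_k$, $G(\lambda(\alpha))=0$.
- On $\bigcup_{k<n}I_k$, we have $\rho\ge e^{3n^2-3n}$ and $\sup|G(\lambda)|=O_P(N_n)$. So $\rho G(\lambda)\le\rho^2/2$ throughout, with probability tending to one.
- On $\bigcup_{k>n}I_k$, $\mathbb E\sup|\rho G(\lambda)|\le C\sum_{k>n}N_k\varepsilon_k/\varepsilon_n\to0$.

By (13), $\sup_{\alpha\notin I_n,\,\beta}\mathcal C_n\le K_n+o_P(1)$.

*Its maximum over $I_n$ tends to infinity.* On $I_n$ we have $1\le\rho\le2$, and $\lambda$ takes every integer value $j\in[1,N_n]$. The variables $\xi_j=\int_0^\pi\sin(jt)\,d\bar W_t$ are independent $\mathcal N(0,\pi/(2n))$. Their maximum over $j\le N_n$ is therefore equivalent in probability to $\sqrt{\pi n}$. Also
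$$\sum_{j\le N_n}\mathbb E|G(j)-\xi_j|\le CN_n^2\varepsilon_n\to0.$$
By (13), $\sup_{\alpha\in I_n,\,\beta}\mathcal C_n\to\infty$ in probability. Consequently $\mathbb P(\hat\alpha\in I_n)\to1$.

*Conclusion.* We have
$$\partial_\beta\mathcal C_n=\frac1n\sum_{i=1}^n\int_0^\pi(\rho\delta_t-g^i_t)(dW^i_t-h^i_t\,dt).$$
On $I_n$, $|w^i_t-2-\sin(\lambda t)|\le CN_n\varepsilon_n|g^i_t|$. Furthermore, $\int_0^\pi|n^{-1}\sum_ig^i_t|\,dt$ and $n^{-1}\sum_i\int_0^\pi g_t^i\,dW_t^i$ are $o_P(1)$. Thus, uniformly on $I_n\times[1,3]$,
$$\partial_\beta\mathcal C_n=-\frac{\rho^2}n\sum_{i=1}^n\int_0^\pi\delta_t(w^i_t+\beta\delta_t)\,dt+O_P(1)|\beta-2|+o_P(1).$$
The first term is at most $-\int_0^\pi(1-e^{-t})\,dt<-2$. If $\hat\beta$ tended to $2$ in probability, then with probability tending to one it would be interior to $[1,3]$ and satisfy $\partial_\beta\mathcal C_n(\hat\theta)<0$. This is impossible at a maximum. □
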